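# Safe Memory Weights for Event-Triggered Interval Type-2 Fuzzy Heterogeneous Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory event trigger for discrete-time interval type-2 Takagi–Sugeno (IT2 T-S) fuzzy multi-agent systems compares a weighted sum of the last $\kappa$ transmission errors with a relative threshold. The recommended weights decrease with age. This study asks whether that recommendation preserves stability. We consider positive semidefinite weights, the newest being positive definite, and allow memberships to vary arbitrarily in time. Weights are called safe if every network that is exponentially stable under full communication remains so for all sufficiently small thresholds.

Safety holds when the joint spectral radius of two explicit matrices is below one, and fails when it is above one. Strictly decreasing weights with decrements in a given convex matrix cone are safe for every $\kappa$ exactly when the cone can be diagonalized by one congruence. For decreasing scalar weights whose first relative drop is at least $\eta\in(0,1)$, the worst-case admissible threshold is $\eta^{\kappa+o(\kappa)}$ among networks of polynomially bounded gain. Convex weights avoid both failures: they are always safe, with an error gain independent of memory length and dimension. An exact example exhibits decreasing $2\times2$ weights for which a deadbeat linear loop has a divergent trajectory at every small threshold.

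## 1 Introduction

Event-triggered mechanisms save communication in multi-agent systems (MASs) by transmitting a state only when its stored copy has become inaccurate. The usual design rests on a simple principle: a small relative threshold enforces a small error, so a robustly stable loop stays stable [3]. Dynamic thresholds [4] and several uses of past data [5–7] have since been developed, with sufficient stability conditions for a given plant.

Kong [1] proposed a memory trigger for IT2 T-S fuzzy heterogeneous MASs that tests a weighted sum of past errors. Note 3 of that paper orders the matrix weights so that newer errors count more. Kong and Wang [2] use the same sum with ordered scalar weights. Such a test raises two difficulties. Large errors can cancel inside the sum. Moreover, a transmission erases only the newest error and leaves the others in memory. It is therefore unclear whether even a very small threshold preserves stability.

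Without transmissions, the ordering has a classical explanation. By the Eneström–Kakeya theorem and its Hermitian matrix version [8], strictly decreasing weights define a filter with a stable inverse. For scalar weights, the bounds of [9] on triangular matrices with monotone entries are the closest results that also accommodate transmissions. Recurrences whose output is sometimes set to zero occur as well in the theory of overflow in digital filters [10]. To our knowledge, it has not been determined which memory weights preserve closed-loop stability, or whether the matrix Eneström–Kakeya theorem survives transmissions.

Under the assumptions of Section 2, this work establishes four results.

1. A plant-independent criterion identifies the interior of the set of safe weights. For ordered weights that are diagonalizable by one congruence, safety is characterized completely, including ties.
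2. For ordered scalar weights with a fixed first drop, the worst-case threshold is exponentially small in the memory length. The exact exponent is found.
3. Ordering fails in the presence of any noncommutativity. Every cone of the kind in Theorem 4 that cannot be diagonalized by one congruence produces strictly ordered unsafe weights, for some memory length.
4. Convex weights are safe without any commutativity, and admit an explicit threshold that is polynomial in the memory length.

Section 2 describes the model and reduces it to a recurrence for the error. Section 3 proves the results, Section 4 gives two exact examples, and Section 5 concludes.

### Notations:

Inequalities between symmetric matrices refer to the positive semidefinite order. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, with induced norms $\|\cdot\|$ and $\|\cdot\|_\infty$. For a signal, $\|e\|_T^2=\sum_{t=1}^T|e(t)|^2$. The condition number of $\Omega>0$ is $\operatorname{cond}\Omega$. The letter $C$ denotes constants that do not depend on time.

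## 2 Model Description and Problem Formulation

This section presents the network and the trigger, derives the error recurrence, and constructs a network that realizes solutions of that recurrence.

### Discrete-Time IT2 T-S Fuzzy MASs with Memory Controllers:

Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^n$. Its last transmitted state is $\hat x_i$, and its error is $e_i=\hat x_i-x_i$. As in [1],

$$x_i(t+1)=\sum_l w^i_l(t)\big(A^i_lx_i(t)+B^i_lu_i(t)\big),$$

$$u_i(t)=\sum_s m^i_s(t)\sum_{h=1}^{\kappa}K^{i(h)}_s\delta_i(t-h+1),\qquad \delta_i=\sum_j a_{ij}(\hat x_i-\hat x_j)+b_i\hat x_i .$$

There are finitely many rules. The memberships $w^i(t)$ and $m^i(t)$ are arbitrary time-varying probability vectors, which is the uncertainty covered by the vertex conditions of [1].

Let $X(t)$ collect the last $\kappa$ values of all $x_i$ and $\hat x_i$. The loop is *stable* if $|X(t)|\le C\lambda^t|X(0)|$ for some $\lambda<1$, all initial memories and all memberships. The *standard start* is $x_i(t)=\hat x_i(t)=x_i(0)$ for $t\le0$.

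A network is *nominally stable* if it is stable when $e\equiv0$. Variation of constants then gives a gain $g$ such that, for every error signal,

$$\|\delta\|_T\le g\|e\|_T+C|X(0)|,\qquad \|x\|_T\le C\big(\|e\|_T+|X(0)|\big).\tag{1}$$

### Distributed Dynamic Event-Triggered Mechanism with Memory:

Throughout, $\kappa\ge2$ and the symmetric weights satisfy

$$H_1>0,\qquad H_2,\dots,H_\kappa\ge0,\qquad H_\kappa\ne0 .$$

Put $H_h=0$ for $h>\kappa$, $D_h=H_h-H_{h+1}$, and $\sigma=\sum_h\|H_h\|$. The weights are *ordered* if all $D_h\ge0$, and *strictly ordered* if $D_1,\dots,D_\kappa>0$.

At time $t$, agent $i$ computes

$$r_i(t)=H_1\big(\hat x_i(t-1)-x_i(t)\big)+\sum_{h=2}^\kappa H_he_i(t-h+1),$$

$$d_i(t)=H_1\delta_i(t-1)+\sum_{h=2}^\kappa H_h\delta_i(t-h+1).$$

It transmits, setting $\hat x_i(t)=x_i(t)$, if and only if

$$r_i(t)^\top\Omega_ir_i(t)\ge\Delta_i(t)\,d_i(t)^\top\Omega_id_i(t).\tag{2}$$

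Otherwise it is *silent* and $\hat x_i(t)=\hat x_i(t-1)$. Here $\Omega_i>0$ and

$$\Delta_i(t)=\alpha_i\big(1-\beta_i\tanh(|\hat x_i(t-1)-x_i(t)|^2-\theta_i)\big),\qquad \alpha_i>0,\quad 0\le\beta_i<1 .$$

Only the bounds $\alpha_i(1-\beta_i)\le\Delta_i\le2\alpha_i$ will be used.

**Note 1.** This is the test in [1, (27) and Note 3], with $H=[H_\kappa\ \cdots\ H_1]$, evaluated on the values held before the decision. Theorem 1 of [1] does not settle its stability. For $\kappa\ge2$, the matrix $H$ has a kernel. The quadratic form of the diagonal block $\Lambda_E-\Upsilon_\Omega$ in that theorem vanishes whenever every agent's error history lies in $\ker H$. Its strict matrix inequality is therefore infeasible for such $H$.

### Error Recurrence:

Drop the agent index. At every instant,

$$\sum_{h=1}^\kappa H_he(t-h+1)=r(t)\ \ \text{(silence)}\qquad\text{or}\qquad e(t)=0\ \ \text{(transmission)}.\tag{3}$$

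A *pattern* is an arbitrary choice of alternative at each instant. We set $r=0$ at transmissions when taking norms of $r$. If $e(t)=y(t)-y(t-1)$, summation by parts gives

$$\sum_hH_he(t-h+1)=\sum_kD_k\big(y(t)-y(t-k)\big).\tag{4}$$

Let $\xi(t)=(e(t),\dots,e(t-\kappa+2))$. For $r=0$, the two alternatives read $\xi(t)=\mathcal C\xi(t-1)$ and $\xi(t)=\mathcal Z\xi(t-1)$. Both matrices shift the memory. The companion matrix $\mathcal C$ inserts $-H_1^{-1}\sum_{h\ge2}H_he(t-h+1)$, while $\mathcal Z$ inserts zero. Define

$$\rho(H)=\lim_{k\to\infty}\max\big\{\|\Pi\|^{1/k}:\Pi\text{ is a product of }k\text{ factors from }\{\mathcal C,\mathcal Z\}\big\}.$$

A congruence $H_h\mapsto U^\top H_hU$ leaves $\rho$ unchanged. The *error gain* $\gamma(H)$ is the least constant with $\|e\|_T\le\gamma\|r\|_T$ for all patterns, all $r$ and all $T$, when $\xi(0)=0$.

**Lemma 1** [11]. *The number $\rho$ is the supremum of $|\lambda|^{1/k}$ over all $k$ and all eigenvalues $\lambda$ of products of length $k$.*

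Thus the condition $\rho>1$ is open. The condition $\rho<1$ is also open, since it holds exactly when all products of some fixed length have norm below one.

**Lemma 2.** *The gain $\gamma$ is finite if and only if $\rho<1$. In that case,*

$$\|e\|_T\le\gamma\|r\|_T+C|\xi(0)|.\tag{5}$$

**Proof:** If $\rho<1$, products decay exponentially, and variation of constants gives $\gamma<\infty$. Conversely, let $\gamma<\infty$. A nonzero initial memory acts as an additional input during the first $\kappa-1$ steps, which gives (5).

For $r=0$, apply (5) from an arbitrary instant. The tail $V(t)=\sum_{s\ge t}|\xi(s)|^2$ satisfies $V(t)\le C|\xi(t)|^2$. Hence $V(t+1)\le(1-1/C)V(t)$ for every pattern, and $\rho<1$. ∎

### A Two-Agent Test Network:

For $M>0$, let $\mathcal T(M)$ have two agents, with $a_{12}=b_2=1$ and $a_{21}=b_1=0$. The dynamics are $x_2(t+1)=0$ and

$$x_1(t+1)=\sum_{h=1}^\kappa F_h(t)\delta_1(t-h+1)+G(t)\big(\delta_1(t)-x_1(t)\big),$$

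where $\sum_h\|F_h\|_\infty\le\frac12$ and $\|G\|_\infty\le M$. The coefficients range over a polytope. Its vertices are the plant rules, and $u_1$ is the stack of the last $\kappa$ values of $\delta_1$.

Under full communication, $\delta_1=x_1$ from time $1$ on, so the network is nominally stable. For $n=1$ and zero initial memory, put $v=e_1-e_2$. Then $\delta_2=e_2$ and

$$\delta_1(t+1)=\sum_hF_h(t)\delta_1(t-h+1)+G(t)v(t)+v(t+1).$$

This recursion has impulse response at most $2^{-j/\kappa}$ at lag $j$. Thus one may take $g=O(\kappa)$ for fixed $M$.

**Lemma 3.** *Let $x,\hat x$ be sequences with $\hat x(t)=x(0)$ for $0\le t<\kappa$, and put $e=\hat x-x$. Suppose that for $t\ge\kappa$ they obey the trigger of agent 1 with $\delta_1=\hat x$, and*

$$|x(t+1)|_\infty\le\max\Big\{\tfrac12\max_{1\le h\le\kappa}|\hat x(t-h+1)|_\infty,\ M|e(t)|_\infty\Big\}.\tag{6}$$

*If $2\alpha_2\sigma^2\operatorname{cond}\Omega_2\le\lambda_{\min}(H_1)^2$, then $\mathcal T(M)$ has a trajectory from the standard start with $x_1=x$ and $\hat x_1=\hat x$.*

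**Proof:** Choose $v$ with $H_\kappa v\neq0$, and let $x_2(0)=Lv$ with $L$ large. The bound on $\alpha_2$ makes agent 2 transmit at time $1$, so $\hat x_2=0$ from then on.

For $1\le t<\kappa$, the vector $d_1(t)$ equals a fixed vector minus $LS_tv$, where $S_t$ is a sum of weights that includes $H_\kappa$. Thus $S_tv\ne0$. Since $r_1(t)$ does not depend on $L$, agent 1 is silent at these times when $L$ is large.

For $0\le t<\kappa$, the controller still stores $\delta_1(t-\kappa+1)=x(0)-Lv$. A small $F_\kappa(t)$ therefore produces the required $x(t+1)$. For $t\ge\kappa$, all stored values of $\delta_1$ equal those of $\hat x$. By (6), a single admissible $F_h(t)$ or $G(t)$ then produces $x(t+1)$. ∎

**Lemma 4.** *Let $e(t)$, $t\ge1$, have infinitely many nonzero terms and satisfy (3) with $r=0$ for $t\ge\kappa$. Put $e^*(t)=\max_{1\le s\le t}|e(s)|$. Suppose that for some $\epsilon>0$, every nonzero term with $t\ge\kappa$ satisfies $|e(t)|\ge\epsilon e^*(t)$. Then there is an $M$ such that, for all sufficiently small $\alpha_1,\alpha_2>0$, the network $\mathcal T(M)$ has a trajectory from the standard start with $e_1=e$.*

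**Proof:** The recurrence gives $e^*(\kappa-1)>0$ and $e^*(t+1)\le Ce^*(t)$ for $t\ge\kappa-1$. It also excludes $\kappa-1$ consecutive zeros.

Let $Z=\{t\ge\kappa:e(t)=0\}$, and fix $\hat x(0)=x(0)\ne0$. For $t\in Z$, let $t^+$ be the next instant with nonzero error, and set

$$\hat x(t)=x(t)=\tau_t\,4^{\,t^+-t-1}e(t^+),\qquad \tau_t\in[1,2].$$

At other times, hold $\hat x$ and put $x=\hat x-e$. Uniformly in the numbers $\tau_t$,

$$|x(t+1)|+|d(t)|\le Ce^*(t)\qquad(t\ge\kappa).$$

This proves (6), with a fixed $M$, at $t\notin Z$. At $t\in Z$ we have $x(t+1)=f\,x(t)$, with $f=\tau_{t+1}/(4\tau_t)$ or $f=(\tau_t-1)/\tau_t$. In both cases $0\le f\le\frac12$, so (6) holds again.

Choose the $\tau_t$ in chronological order. At $t\in Z$, the test vector $r(t)$ is affine in $\tau_t$, with slope of norm at least $\epsilon\lambda_{\min}(H_1)e^*(t)$. Hence $|r(t)|\ge\frac14\epsilon\lambda_{\min}(H_1)e^*(t)$ outside an interval of values of $\tau_t$ of length at most $\frac12$. For such a choice, (2) holds once $\alpha_1$ is below a constant independent of $t$.

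At the silent instants before the next element of $Z$, the vector $d$ is one of finitely many affine functions of $\tau_t$. Their slopes are nonzero because $H_1+\dots+H_j>0$. Excluding finitely many more values of $\tau_t$ makes all these vectors nonzero. Before the first element of $Z$, $d=(\sum_hH_h)x(0)\ne0$.

Thus $r=0$ and $d\neq0$ at every $t\ge\kappa$ outside $Z$, and the trigger is silent there. Lemma 3 applies. ∎

### Problem Description:

The weights are *safe* if, for every nominally stable network and all $\Omega_i,\beta_i,\theta_i$, the event-triggered loop is stable whenever all $\alpha_i>0$ are sufficiently small. The task is to decide which weights are safe and how small the thresholds must be.

## 3 Main Results

### A Criterion for Safety:

**Theorem 1.**

*(a) If $\rho(H)<1$, the weights are safe. A nominally stable network is stable whenever*

$$2\alpha_i\operatorname{cond}(\Omega_i)\,\gamma^2\sigma^2g^2<1\qquad\text{for all }i.\tag{7}$$

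*(b) If $\rho(H)>1$, there is an $M$ such that $\mathcal T(M)$ has an unbounded trajectory from the standard start for all sufficiently small $\alpha_1,\alpha_2>0$.*

*(c) Within the class of weights of Section 2, the interior of the set of safe weights is $\{\rho<1\}$.*

**Proof:** (a) Put $a=\max_i(2\alpha_i\operatorname{cond}\Omega_i)^{1/2}$. At silent instants, $|r_i|\le a|d_i|$. Also $\|d\|_T\le\sigma\|\delta\|_T+C|X(0)|$. By (1) and (5),

$$\|e\|_T\le a\gamma\sigma g\,\|e\|_T+C|X(0)|.$$

Under (7), this and (1) give $\sum_{t\ge0}|X(t)|^2\le C|X(0)|^2$. The estimate applies from every instant, so the tail argument of Lemma 2 gives stability.

(b) By Lemma 1, some product $\Pi$ has an eigenvalue of modulus greater than one. Write $\xi=(u,w)$ along the spectral subspaces of $\Pi$ for moduli $>1$ and $\le1$. Choose norms on them such that

$$|\Pi u|\ge a|u|,\qquad |\Pi w|\le b|w|,\qquad 1<b<a.$$

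Start with $u\ne0$ and $w=0$. Repeat the pattern of $\Pi$, but also transmit whenever silence would give $|e(t)|\le\epsilon_0|\xi(t-1)|$. For small $\epsilon_0$, the result of one period differs from $\Pi\xi$ by at most $\frac{a-b}2\max\{|u|,|w|\}$ in each component. Thus $|w|\le|u|$ implies

$$|u_{\rm next}|\ge\tfrac{a+b}2|u|\ge|w_{\rm next}|.$$

The solution grows geometrically from period to period. A single step multiplies $|\xi|$ by at most a constant, so $|\xi(s)|\le C|\xi(t)|$ whenever $s\le t$. Each new nonzero term exceeds $\epsilon_0|\xi(t-1)|$, so the hypothesis of Lemma 4 holds. The resulting error $e_1$ is unbounded. It is a difference of two values of $x_1$, so $x_1$ is unbounded too.

(c) The substitution $e(t)\mapsto\lambda^te(t)$ shows that the weights $\lambda^{h-1}H_h$ have joint spectral radius $\lambda\rho$. Hence weights with $\rho\ge1$ are limits of weights with $\rho>1$. The claim follows from (a), (b) and the openness of $\{\rho<1\}$. ∎

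### Ordered Weights That Commute:

For a scalar ordered sequence $c_1\ge\dots\ge c_\kappa\ge c_{\kappa+1}=0$ with $c_1>0$, put $p_k=(c_k-c_{k+1})/c_1$. A *locked word* is a nonconstant periodic sequence $y:\mathbb Z\to\{0,1\}$ such that

$$y(t)\ne y(t-1)\quad\Longrightarrow\quad y(t-k)=y(t)\ \text{ for every }k\text{ with }p_k>0.$$

**Theorem 2.** *Suppose that the weights are ordered and that one congruence diagonalizes all of them. They are safe if and only if none of the $n$ scalar sequences on the diagonal has a locked word. In particular, they are safe if $H_1>H_2$. Equal weights are unsafe for every $\kappa\ge2$.*

**Proof:** The recurrence decouples, and $\rho$ is the maximum over the scalar sequences. For one sequence and $r=0$, identity (4) turns (3) into

$$y(t)=\sum_kp_ky(t-k)\qquad\text{or}\qquad y(t)=y(t-1).\tag{8}$$

Let $\operatorname{osc}(t)$ be the maximum minus the minimum of the window $y(t-\kappa+1),\dots,y(t)$. This is a norm of $\xi(t)$. Both updates are averages, so the maximum cannot rise and the minimum cannot fall. Hence $\rho\le1$.

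Suppose that $\rho=1$. Then for every $T$, some product of length $T$ has norm one for $\operatorname{osc}$. After normalization, there is a solution whose windows have maximum $1$ and minimum $0$ for $0\le t\le T$. Let $\bar y(t)$ be the most recent value in $\{0,1\}$ taken by $y$.

If $t\ge\kappa$ and $\bar y(t)\ne\bar y(t-1)$, then $y(t)\in\{0,1\}$ and $y(t)\ne y(t-1)$. So $t$ is silent. An average of numbers in $[0,1]$ equals an endpoint only if every term of positive weight does. Thus $\bar y(t-k)=\bar y(t)$ whenever $p_k>0$.

Every window of $\bar y$ with $\kappa\le t\le T$ contains both symbols. For $T>\kappa+2^\kappa$, two of these windows coincide, and repeating the segment between them gives a locked word. In the absence of locked words, therefore, $\rho<1$ and Theorem 1 applies.

Conversely, the differences of a locked word give a periodic solution of (3) with values $0,\pm v$, for a vector $v\neq0$. Lemma 4 realizes it at all small thresholds. If $x_1$ tended to zero, then $\hat x_1$ and $e_1$ would converge, which is false. So the weights are unsafe.

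Finally, $p_1>0$ excludes locked words. For equal weights $p_\kappa=1$, and every nonconstant $\kappa$-periodic word is locked. ∎

### The Price of Long Memory:

**Theorem 3.** *Fix $\eta\in(0,1)$.*

*(a) Let $H_h=c_hI$ be ordered, with $c_1=1$ and $c_2\le1-\eta$. Then $\gamma\le2\kappa\eta^{-\kappa/2}$. Every nominally stable network is stable if*

$$\alpha_i\operatorname{cond}\Omega_i<\frac{\eta^\kappa}{8\kappa^4g^2}\qquad\text{for all }i .$$

*(b) Let $n=1$, $c_1=1$ and $c_2=\dots=c_\kappa=1-\eta$, and fix the $\beta_i$. Let $\alpha^*_\kappa$ be the supremum of all $\bar\alpha$ such that $\mathcal T(9)$ is stable for all $0<\alpha_1,\alpha_2\le\bar\alpha$. Then*

$$\lim_{\kappa\to\infty}(\alpha^*_\kappa)^{1/\kappa}=\eta .$$

**Proof:** (a) It suffices to treat one coordinate. We use Doeblin's coupling method. Fix a pattern, and consider a walk backward in time. From a silent instant it jumps back by $k$ with probability $p_k$, and from a transmission it jumps back by $1$. It stops at its first nonpositive position. By (8), $y(t)$ is the expected value of $y$ at the stopping position. Every jump is a unit step with probability at least $\eta$.

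Let $\nu=\lfloor\kappa/2\rfloor$, and take $t'<t$ in the window at time $2\kappa$. Move only the walk from $t$ until it lies in $[t'-\nu,t'+\nu]$. It cannot skip this interval, which contains at least $\kappa$ integers, all positive. With probability at least $\eta^\nu$, the later walk then reaches the earlier one by unit steps. In that event, let the two continue together. This gives

$$\operatorname{osc}(2\kappa)\le(1-\eta^\nu)\operatorname{osc}(0).$$

The response of $e$ to a unit impulse in $r$ is consequently at most $(1-\eta^\nu)^{\lfloor j/2\kappa\rfloor}$ at lag $j$. These bounds sum to $2\kappa\eta^{-\nu}$, so Young's convolution inequality gives the bound on $\gamma$. Now use (7) and $\sigma\le\kappa$.

(b) Since $g=O(\kappa)$, part (a) gives $\liminf(\alpha_\kappa^*)^{1/\kappa}\ge\eta$. For the reverse bound, we construct an error of size one whose test value at silent instants is exponentially small.

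Fix $s_0\in(1,1/\eta)$. For every sufficiently large integer $q\ge3$, the intermediate value theorem gives $s\in(s_0,1/\eta)$ with

$$\eta s+(1-\eta)s^{-q}=1,\qquad s^{2-q}\le\tfrac12 .\tag{9}$$

Fix two consecutive such integers, and use the one with the parity of $\kappa$. Write $\kappa=2\ell+q$, with $\kappa$ large enough that $\ell\ge q+4$. Put

$$J=\frac{1-\eta}{\eta}\,s^{\ell-3}(1-s^{2-q}),\qquad
\phi(j)=\begin{cases}0,&j\le0,\\ s^{\min\{j,\ell-3\}}-1,&0\le j\le\ell-1,\\ \phi(\ell-1)+J,&j=\ell.\end{cases}$$

With $t_k=\kappa+\ell-1+k(\ell+q)$ for $k\in\mathbb Z$, define

$$y(t_k-j)=\frac{(-1)^k}{J}\Big(\frac{\phi(\ell)}2-\phi(j)\Big),\qquad -q\le j\le\ell-1 .$$

This defines $y$ at every instant, and the formula remains valid for $j=\ell$. Let $e(t)=y(t)-y(t-1)$. Then:

- $|e|=1$ at $j=\ell-1$, which we call an *opening instant*; time $\kappa$ is one of these.
- $e=0$ at $j=\ell-2$, at $j=\ell-3$, and for $j<0$.
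- $0<|e|\le2$ for $0\le j\le\ell-4$.

Since $t_k-j-\kappa=t_{k-2}-(j-q)$, identity (4) shows that at the instants with $e\ne0$,

$$|r(t_k-j)|=J^{-1}\big|\phi(j)-\eta\phi(j+1)-(1-\eta)\phi(j-q)\big|.$$

This vanishes at $j=\ell-1$ by the choice of $J$, and for $q\le j\le\ell-4$ by (9). For $0\le j<q$ it equals $J^{-1}(1-\eta)(1-s^{j-q})$. Hence $|r|\le1/J$ at all these instants.

Set $x(0)=1$, and transmit at the instants $t\ge\kappa$ with $e(t)=0$. Immediately after an opening instant, transmit a value from $\{8,9\}$; call this a *pulse*. At the other transmissions, use a value from $\{1,2\}$. In each case, one of the two choices gives $|r|\ge\frac12$. At silent instants put $x=\hat x-e$. All held values lie in $[1,9]$, so $1\le d(t)\le9\kappa$. The trigger therefore makes exactly the prescribed decisions if

$$\alpha_1=\alpha_2=\frac{2}{(1-\beta_1)J^2}\le\frac1{648\,\kappa^2}.$$

This inequality holds for large $\kappa$, and it implies the bound on $\alpha_2$ in Lemma 3.

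It remains to check (6) with $M=9$. At an opening instant, $|x(t+1)|\le9|e(t)|$. At every other $t\ge\kappa$, we have $|x(t+1)|\le4$, because each pulse is followed by a second transmission. A pulse also lies among the last $\kappa$ held values, because the period is $\ell+q\le\kappa$. Thus (6) holds.

Lemma 3 gives a trajectory with infinitely many pulses, so the loop is not stable. Hence $\alpha^*_\kappa\le Cs_0^{-\kappa}$, with $C$ independent of $\kappa$. Letting $s_0\uparrow1/\eta$ completes the proof. ∎

### Ordered Weights That Do Not Commute:

**Theorem 4.** *Let $\mathcal K$ be a convex cone of positive semidefinite $n\times n$ matrices that contains a positive definite matrix. The following are equivalent.*

*(i) For every $\kappa$, all strictly ordered weights with $D_1,\dots,D_\kappa\in\mathcal K$ are safe.*

*(ii) One congruence diagonalizes every matrix in $\mathcal K$.*

*If (ii) fails, some such weights have $\rho>1$.*

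**Proof:** Theorem 2 shows that (ii) implies (i). Suppose that (ii) fails. After a congruence, we may assume $I\in\mathcal K$. Commuting symmetric matrices are simultaneously orthogonally diagonalizable, so there are $P,Q\in\mathcal K$ with $PQ\ne QP$.

First we show that, for large $k$, the symmetric matrix

$$W=Q^k+\sum_{j=0}^{k-1}Q^jPQ^{k-1-j}$$

has a negative eigenvalue. There are unit eigenvectors $u,v$ of $Q$, with eigenvalues $\lambda>\mu\ge0$, such that $u^\top Pv\ne0$. Then

$$u^\top Wu=O(k\lambda^k),\qquad v^\top Wv=\mu^k+k\mu^{k-1}v^\top Pv,\qquad |u^\top Wv|\ge\lambda^{k-1}|u^\top Pv| .$$

The corresponding $2\times2$ minor is negative for large $k$. Fix such a $k\ge2$.

Put $\ell=2k-1$ and $\kappa=3\ell-1$. Take $D_1=\epsilon P$, $D_2=\epsilon Q$ and $D_\kappa=I$, with all other decrements zero. Use the periodic pattern of $\ell$ silent instants followed by $\ell-1$ transmissions.

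Place one silent run at $0,\dots,\ell-1$. The preceding run occupies $1-2\ell,\dots,-\ell$, and the one before it ends at $-\kappa$. Let $w$ be the sum of the errors in the preceding run, and normalize $y(-1)=y(-2)=0$. For $0\le t<\ell$ we have $y(t-\kappa)=-w$. By (4),

$$y(t)+\epsilon P\big(y(t)-y(t-1)\big)+\epsilon Q\big(y(t)-y(t-2)\big)=-w .$$

The sum of the errors in the new run is therefore $y(\ell-1)=-\Phi w$. Here $\Phi$ is the sum of the Taylor coefficients of $z^0,\dots,z^{2k-2}$ in

$$\big(I+\epsilon(1-z)P+\epsilon(1-z^2)Q\big)^{-1}=\sum_{j\ge0}\epsilon^j\big((z-1)P+(z^2-1)Q\big)^j .$$

In particular, $\Phi$ is symmetric.

For $1\le j<k$, the $j$th polynomial has degree at most $2k-2$ and vanishes at $z=1$. It contributes nothing to $\Phi$. The $k$th polynomial also vanishes at $z=1$, and its omitted coefficients, those of $z^{2k}$ and $z^{2k-1}$, add up to $W$. Thus

$$\Phi=I-\epsilon^kW+O(\epsilon^{k+1}).$$

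For small $\epsilon>0$, the matrix $\Phi$ has an eigenvalue greater than one. Starting from a corresponding eigenvector $w$, the run sums grow geometrically, so $\rho>1$.

Adding a small positive multiple of $I$ to each decrement keeps it in $\mathcal K$, makes the ordering strict, and preserves $\rho>1$. By Theorem 1(b), statement (i) fails. ∎

**Note 2.** For these strictly ordered weights, $\det\sum_hH_hz^{h-1}$ has no zero in $|z|\le1$, as in [8]. Indeed, a null vector would give a scalar polynomial contradicting the Eneström–Kakeya theorem. The recurrence is thus stable if the agent never transmits, and also if it always transmits. Only alternation between the two makes it grow. The indefiniteness of $W$ reflects the failure of operator monotonicity for powers, whose connection with commutativity goes back to Ogasawara [12].

### Convex Weights:

The following remedy is a passivity argument based on the classical positivity of Fejér's kernel.

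**Theorem 5.** *Suppose that $E_k:=H_k-2H_{k+1}+H_{k+2}\ge0$ for $1\le k\le\kappa$. Then the weights are safe, and*

$$\gamma\le 2/\lambda_{\min}(H_1).$$

*The constant $2$ is optimal. If $H_1=I$, every nominally stable network is stable when $\alpha_i\operatorname{cond}\Omega_i<1/(8\kappa^2g^2)$ for all $i$.*

**Proof:** We have $H_h=\sum_{k\ge h}(k-h+1)E_k$. Extend $e$ by zero outside $1,\dots,T$, and put $Y_k(t)=e(t)+\dots+e(t-k+1)$. Expanding the squares gives

$$2\sum_te(t)^\top\sum_hH_he(t-h+1)=\sum_te(t)^\top H_1e(t)+\sum_k\sum_tY_k(t)^\top E_kY_k(t).$$

At a transmission $e(t)=0$, so the left side equals $2\sum_te(t)^\top r(t)$ for every pattern. The Cauchy–Schwarz inequality gives $\lambda_{\min}(H_1)\|e\|_T\le2\|r\|_T$.

Lemma 2 and Theorem 1(a) now give safety. Convex weights are ordered, so $\sigma\le\kappa$ when $H_1=I$, and (7) gives the threshold.

For optimality, take $\kappa$ even and $c_h=1-(h-1)/\kappa$. The error $e(t)=(-1)^t$, without transmissions, has $|r(t)|=\frac12$ for all $t\ge\kappa$. ∎

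On $\mathcal T(9)$ with $n=1$, linearly decreasing weights thus admit thresholds of order $\kappa^{-4}$. The ordered weights of Theorem 3(b) admit only $\eta^{\kappa+o(\kappa)}$.

## 4 Simulation Studies

Both examples have one agent, one rule and $b_1=1$, so they involve no membership uncertainty. The trajectories are computed exactly, with the memory initialized on the displayed orbit.

**Example 1 (equal weights).** Take $x(t+1)=x(t)+u(t)$ and $u=-\hat x$, with $\kappa=3$ and $H_1=H_2=H_3=1$. Under full communication, the state vanishes after one step. Transmitting at even times instead gives

$$x=1,0,-1,0,\dots,\qquad e=0,1,0,-1,\dots$$

At odd times, $r=0$ and $|d|=1$. At even times, $|r|=|d|=3$. The trigger therefore sustains this oscillation for every $0<\alpha\le\frac12$.

**Example 2 (noncommuting weights).** Let $\kappa=8$ and

$$H_1=\begin{bmatrix}3&2\\2&3\end{bmatrix},\qquad H_2=\begin{bmatrix}2&2\\2&3\end{bmatrix},\qquad H_3=\dots=H_8=\begin{bmatrix}2&2\\2&2\end{bmatrix}.$$

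These weights decrease both entrywise and in the semidefinite order. For a vector $v$, write $\zeta(v)=v^{(1)}-v^{(2)}$. The plant and its memory controller are

$$x(t+1)=\begin{bmatrix}0&1\\0&0\end{bmatrix}x(t)+u(t),\qquad u(t)=\begin{bmatrix}\varphi(t)-\hat x^{(2)}(t)\\ \varphi(t)\end{bmatrix},$$

$$\varphi(t)=\tfrac{14}{125}\big(9\zeta(\hat x(t))-16\zeta(\hat x(t-1))+19\zeta(\hat x(t-2))\big).$$

Under full communication, $\zeta(x(t))=0$ for $t\ge1$, so $x(t)=0$ for $t\ge4$. The event-triggered loop, however, has the following trajectory, with $x(t+5)=\mu x(t)$ and $\mu=-126/125$.

| $t$ | $x(t)$ | $e(t)$ | Decision |
|---|---|---|---|
| 0 | $(9,9)$ | $(0,0)$ | transmit |
| 1 | $(-16,-16)$ | $(25,25)$ | silent |
| 2 | $(-6,19)$ | $(15,-10)$ | silent |
| 3 | $(10,0)$ | $(-1,9)$ | silent |
| 4 | $(-9,0)$ | $(0,0)$ | transmit |

At $t=1,2,3$, the current run contributes $(125,125)$ to $r$, and the preceding run contributes $-(125,125)$. Thus $r=0$, while $\zeta(d)=-9$, and the agent is silent for every $\alpha>0$.

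At the transmissions, $r(4)=(198+26/\mu)(1,1)\ne0$ and $\zeta(r(5))=-9$. Both tests fire for all small $\alpha$. All signals are multiplied by $\mu$ after five steps, so the same decisions repeat and the state diverges.

Here $\rho\ge(126/125)^{1/5}>1$. All nearby weights, including strictly ordered ones, are therefore unsafe too.

## 5 Conclusions

Giving newer errors larger weights does not by itself make a weighted-sum memory trigger safe. Strict ordering suffices for weights that are diagonalizable by one congruence, although the threshold may have to be exponentially small in the memory length. In every cone of Theorem 4 without that property, it fails for some memory length. Convex weights remove both problems and give an explicit threshold.

Two questions are not settled here. The first is safety on the boundary $\rho=1$, beyond the weights covered by Theorem 2. The second is the least memory length at which strictly ordered weights can be unsafe. It is at least $3$, since for $\kappa=2$ one has $\mathcal Z=0$ and $\mathcal C=-H_1^{-1}H_2$ is stable. By Example 2, it is at most $8$.
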